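# A short proof of the consistency of the DFA and DCCA in trend-stationary processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Prass and Pumi, the weak and strong consistency of the Detrended Fluctuation Analysis (DFA) and Detrended Cross-Correlation Analysis (DCCA) for trend-stationary processes. The three detrended statistics are the entries of an average of $2\times2$ Gram matrices. Sums of Gram matrices increase, so one variance bound and a deterministic sandwich give the whole theorem. No maximal inequality, ergodic theorem or quoted law of large numbers is needed. We also give short proofs of the other two theorems of Prass and Pumi, on second-order moments and on large boxes, the latter for every detrending degree. Finally, we show that their summability hypothesis can be dropped under strict stationarity.

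## 1. Introduction

Sample variances and correlations are misleading when the data contain trends. A common remedy is to integrate the series, remove a fitted polynomial from each of many short boxes, and average the second moments of the residuals. For one series this is the DFA of Peng et al. [12]. For two series it gives the detrended covariance of Podobnik and Stanley [13] and the DCCA coefficient of Zebende [16].

Much of the theory of these statistics concerns Gaussian models; see Bardet and Kammoun [1], Blythe [2] and Sikora et al. [15]. The mean of the DFA for general stationary input was studied by Höll and Kantz [7] and Løvsletten [11]. Prass and Pumi [14] treated the DFA and DCCA together, with no distributional model. Their central result, Theorem 3.2 of [14], says that the statistics converge in probability when the box-by-box autocovariances tend to zero, and almost surely when these satisfy a summability condition.

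Their proof establishes stationarity of the residuals, computes the means through the integrated process, and then takes almost sure convergence from a theorem of Hu, Rosalsky and Volodin [8], later sharpened in [9]. That is a theorem of Rademacher–Menshov type, resting on a maximal inequality, and it is the one difficult step. The standard alternatives also have a cost. Birkhoff's theorem is a substantial result and requires strict stationarity. The classical second-order argument [3, Chapter X] proves convergence along a subsequence and then needs a second probabilistic estimate for the gaps.

In this work we observe that, for the DFA and DCCA, the gaps need no probabilistic estimate. The DCCA summands change sign, but each is the off-diagonal entry of a positive semidefinite matrix whose diagonal entries are the DFA summands. The matrix partial sums therefore increase, and convergence along a subsequence of powers forces convergence of the whole sequence.

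The ingredients are classical. The power subsequence is as in [3]. Filling gaps by monotonicity is the device Etemadi [4, 5] used for nonnegative scalars. The identity in Proposition 2.1 is given for the DFA in [11, Eq. (10)] and is implicit in [14, Eq. (18)]. Our contribution is to combine these at the level of Gram matrices.

Section 2 sets up the notation. Section 3 states the moment formulas and the main theorem, and Section 4 treats large boxes. The three theorems carry the same numbers as in [14], and the proofs are in the Appendix. **The complete proof of the main theorem consists of the proofs of Proposition 2.1 and Theorem 3.2.** It uses none of the other results.

## 2. Detrended Cross-Correlation Coefficient in matrix form

Fix integers $m\ge1$ and $\nu\ge0$. Let $\{X_{1,t}\}_{t\in\mathbb Z}$ and $\{X_{2,t}\}_{t\in\mathbb Z}$ be real processes observed at times $1,\dots,n$, with $n>m$. The indices $a,b,k$ always lie in $\{1,2\}$. Put $R_{k,t}=X_{k,1}+\dots+X_{k,t}$ and $R_{k,0}=0$. The $i$th boxes of the data and of the integrated data are
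$$
\boldsymbol X_{k,i}=(X_{k,i},\dots,X_{k,i+m})^\top,\qquad \boldsymbol R_{k,i}=(R_{k,i},\dots,R_{k,i+m})^\top .
$$

Let $P$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the vectors $(\pi(1),\dots,\pi(m+1))^\top$, where $\pi$ is a polynomial of degree at most $\nu+1$. Let $J$ be the $(m+1)\times(m+1)$ matrix with ones on and below the diagonal and zeros above it. Set
$$
Q=I-P,\qquad K=J^\top QJ .
$$
The symmetric matrix $K$ is the $K_{m+1}$ of [14].

The residual vector of the $i$th box is $\mathcal E_{k,i}=Q\boldsymbol R_{k,i}$. Define
$$
f_{ab}(i)=\frac1m\,\mathcal E_{a,i}^\top\mathcal E_{b,i},\qquad
G_i=\begin{pmatrix}f_{11}(i)&f_{12}(i)\\ f_{12}(i)&f_{22}(i)\end{pmatrix},\qquad
\bar G_N=\frac1N\sum_{i=1}^N G_i .
$$
In the notation of [14], $f_{kk}(i)=f^2_{k,DFA}(m,i)$ and $f_{12}(i)=f_{DCCA}(m,i)$. The detrended variances, covariance and correlation coefficient are given by
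$$
\begin{pmatrix}F^2_{1,DFA}(m)&F_{DCCA}(m)\\ F_{DCCA}(m)&F^2_{2,DFA}(m)\end{pmatrix}=\bar G_{n-m},
\qquad
\rho_{DCCA}(m)=\frac{F_{DCCA}(m)}{\sqrt{F^2_{1,DFA}(m)\,F^2_{2,DFA}(m)}},
$$
with $\rho_{DCCA}(m)=0$ when the denominator vanishes.

For a jointly weakly stationary pair, let $\Gamma_{ab}=\operatorname{Cov}(\boldsymbol X_{a,1},\boldsymbol X_{b,1})$, and let $\Lambda$ be the $2\times2$ matrix with entries
$$
\Lambda_{ab}=\frac1m\operatorname{tr}(K\Gamma_{ab}).
$$

**Proposition 2.1 (Local form).** *For every $i\ge1$,*
$$
f_{ab}(i)=\frac1m\,\boldsymbol X_{a,i}^\top K\boldsymbol X_{b,i}. \tag{1}
$$
*This quantity is unchanged when polynomials in $t$ of degree at most $\nu$ are added to the two series. If the pair is jointly weakly stationary, then $\mathrm E(G_i)=\Lambda$.*

Consequently, the results below extend to stationary processes with added polynomial trends of degree at most $\nu$.

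## 3. Moments and the consistency of $\rho_{DCCA}$

In this section the pair is jointly weakly stationary, the $f_{ab}(i)$ have finite variance, and
$$
g_{ab}(h)=\operatorname{Cov}\big(f_{ab}(i),f_{ab}(i+h)\big),\qquad h\ge0,
$$
does not depend on $i$. The functions $g_{kk}$ and $g_{12}$ are the $\gamma_{k,DFA}$ and $\gamma_{DCCA}$ of [14].

These standing assumptions say only that the quantities in the main theorem are well defined. In the jointly strictly stationary setting of [14], independence of $i$ is automatic, because (1) expresses $G_i$ as a fixed function of the $i$th box of data.

We begin with the moment formulas. For $h,h'\ge0$, let
$$
\Gamma_{ab}^{h,h'}=\big[\operatorname{Cov}(X_{a,r},X_{b,s})\big]_{1\le r\le m+1+h,\ 1\le s\le m+1+h'},
\qquad
K(h)=\begin{pmatrix}0_{h\times h}&0\\0&K\end{pmatrix},
$$
so that $K(0)=K$. Write $\kappa_{ab}(p,r,q,s)$ for the joint cumulant of $X_{a,p},X_{a,r},X_{b,q},X_{b,s}$. Let $\mathcal K_{ab}(h)$ be the matrix with this entry in row $(p,r)$ and column $(q,s)$. Here $1\le p,q\le m+1$, $1\le r,s\le m+1+h$, and pairs are ordered lexicographically.

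**Theorem 3.1.** *Suppose that the pair is jointly strictly stationary with finite fourth moments. Then $\mathrm E(f_{ab}(i))=\Lambda_{ab}$ and, for every $h\ge0$,*
$$
m^2g_{ab}(h)=\operatorname{tr}\big([K\otimes K(h)]\,\mathcal K_{ab}(h)\big)
+\operatorname{tr}\big(K\Gamma_{aa}^{0,h}K(h)\Gamma_{bb}^{h,0}\big)
+\operatorname{tr}\big(K\Gamma_{ab}^{0,h}K(h)\Gamma_{ab}^{h,0}\big). \tag{2}
$$

Taking $a=b$ or $(a,b)=(1,2)$ gives the six formulas (20)–(25) of [14]. In their (25), $K^\otimes_{m+1}$ must be read as $K^\otimes_{m+1}(h)$ for the dimensions to agree.

We now state the main theorem.

**Theorem 3.2.** *Suppose that $g_{11}(h)$, $g_{22}(h)$ and $g_{12}(h)$ tend to $0$ as $h\to\infty$. Then, as $n\to\infty$,*
$$
F^2_{k,DFA}(m)\longrightarrow\frac1m\operatorname{tr}(K\Gamma_{kk}),\qquad
F_{DCCA}(m)\longrightarrow\frac1m\operatorname{tr}(K\Gamma_{12}) \tag{3}
$$
*in mean square, and hence in probability. These limits equal $\mathrm E(f_{kk}(1))$ and $\mathrm E(f_{12}(1))$. Whenever the ratio below is defined,*
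$$
\rho_{DCCA}(m)\longrightarrow\rho_{\mathcal E}(m):=\frac{\operatorname{tr}(K\Gamma_{12})}{\sqrt{\operatorname{tr}(K\Gamma_{11})\operatorname{tr}(K\Gamma_{22})}} \tag{4}
$$
*in probability. If, in addition, there are $q_{11},q_{22},q_{12}\in[0,1)$ with*
$$
\sum_{h=1}^\infty\frac{|g_{ab}(h)|}{h^{q_{ab}}}<\infty,\qquad 1\le a\le b\le2, \tag{5}
$$
*then (3) and (4) hold almost surely.*

**Remark 3.1.** A nonzero denominator in (4) is implicit in [14], and it excludes only trivial cases. If $m\le\nu+1$, then $Q=0$. If $m\ge\nu+2$ and $\Lambda_{kk}=0$, then all residuals of the $k$th series vanish almost surely, and so do its differences of order $\nu+1$. Its autocovariance function is then a bounded polynomial, hence constant. The series is therefore almost surely constant in time.

**Remark 3.2.** Non-overlapping boxes correspond to $G_1,G_{m+2},G_{2m+3},\dots$. The entries of this sequence have autocovariances $g_{ab}((m+1)h)$, which inherit both hypotheses of Theorem 3.2. The same proof applies to them.

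Under strict stationarity, the first hypothesis of Theorem 3.2 already gives the strong conclusion.

**Proposition 3.1.** *If the pair is jointly strictly stationary and $g_{ab}(h)\to0$ for all $a,b$, then the convergences in Theorem 3.2 hold almost surely, whether or not (5) holds.*

This follows from (3) and Birkhoff's theorem. To keep the paper self-contained we prove it directly, using Garsia's argument [6] in the form found in [10, Section 4.1].

## 4. Specializations

We now let the box size grow. Write $\gamma_{ab}(h)=\operatorname{Cov}(X_{a,t},X_{b,t+h})$, and write $\Lambda_{ab}(m)$ to display the dependence on $m$.

**Theorem 4.1.** *Suppose that the pair is jointly weakly stationary and that $\sum_{h\in\mathbb Z}|\gamma_{ab}(h)|<\infty$. Put $\sigma_{ab}=\sum_{h\in\mathbb Z}\gamma_{ab}(h)$. For every fixed $\nu\ge0$,*
$$
\lim_{m\to\infty}\frac{\Lambda_{ab}(m)}{m}=c_\nu\,\sigma_{ab},\qquad c_\nu=\frac{\nu+2}{2(2\nu+3)(2\nu+5)} .
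$$

The case $\nu=0$, where $c_0=1/15$, is Theorem 4.1 of [14]. The proof there sums each diagonal of $K$ exactly. It also uses an exponential bound on the covariances, which absolute summability does not imply. Our proof needs neither step. It starts from a variogram identity similar to [11, Eq. (11)], applied to the integrated series.

### 4.1. Effect of $\nu$ on the limit

In [14] the case $\nu>0$ is examined by simulation. Theorem 4.1 shows that $\nu$ affects only a common constant. Hence, if all three covariance functions are absolutely summable and $\sigma_{11}\sigma_{22}>0$, then for every $\nu$,
$$
\lim_{m\to\infty}\rho_{\mathcal E}(m)=\frac{\sigma_{12}}{\sqrt{\sigma_{11}\sigma_{22}}}.
$$
The values $c_0=1/15$, $c_3=5/198$ and $c_4=3/143$ agree with the white-noise constants in [11, Table III].

## Appendix: Proofs

**Proof of Proposition 2.1.** Let $\mathbf 1$ be the vector of ones. Since $\boldsymbol R_{k,i}=R_{k,i-1}\mathbf 1+J\boldsymbol X_{k,i}$ and $Q\mathbf 1=0$, we have $\mathcal E_{k,i}=QJ\boldsymbol X_{k,i}$. As $Q^\top Q=Q$, this gives (1).

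Partial summation raises the degree of a polynomial by one, so $QJ$ annihilates polynomials of degree at most $\nu$. In particular, stationary series may be centered. Taking expectations in (1) and using the symmetry of $K$ then gives
$$
m\,\mathrm E(f_{ab}(i))=\sum_{p,q}K_{qp}[\Gamma_{ab}]_{pq}=\operatorname{tr}(K\Gamma_{ab}).\qquad\square
$$

**Proof of Theorem 3.1.** Proposition 2.1 gives the mean and allows us to center the series. By (1),
$$
mf_{ab}(1)=\sum_{p,q}K_{pq}X_{a,p}X_{b,q},\qquad mf_{ab}(1+h)=\sum_{r,s}K(h)_{rs}X_{a,r}X_{b,s}.
$$
We expand the covariance term by term, as [2, 15] do in the Gaussian case. For centered variables, the definition of the fourth cumulant reads
$$
\operatorname{Cov}(X_{a,p}X_{b,q},X_{a,r}X_{b,s})
=\kappa_{ab}(p,r,q,s)+[\Gamma_{aa}^{0,h}]_{pr}[\Gamma_{bb}^{h,0}]_{sq}+[\Gamma_{ab}^{0,h}]_{ps}[\Gamma_{ab}^{h,0}]_{rq}.
$$
Multiply by $K_{pq}K(h)_{rs}$ and sum over $p,q,r,s$. Since $K$ and $K(h)$ are symmetric, the three sums are, in order, the three traces in (2). $\square$

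**Proof of Theorem 3.2.** By Proposition 2.1, $\mathrm E(\bar G_N)=\Lambda$. With $\|\cdot\|$ denoting the Frobenius norm,
$$
\mathrm E\|\bar G_N-\Lambda\|^2=\sum_{a,b}\frac1{N^2}\sum_{i,j=1}^N g_{ab}(|i-j|)\le\sum_{a,b}\frac2N\sum_{h=0}^{N-1}|g_{ab}(h)| . \tag{6}
$$
Cesàro means of a null sequence tend to zero, so (3) holds in mean square.

Now assume (5), and let $q<1$ be the largest of the three exponents. Since $1\le (N/h)^q$ for $1\le h<N$, the right side of (6) is $O(N^{q-1})$. Choose an integer $d$ with $d(1-q)\ge2$. Then $\sum_j\|\bar G_{j^d}-\Lambda\|^2$ has finite expectation, so it is almost surely finite. Hence $\bar G_{j^d}\to\Lambda$ almost surely.

Fix an outcome for which this convergence holds. For $u\in\mathbb R^2$, the sequence
$$
s_N:=N\,u^\top\bar G_Nu=\frac1m\sum_{i=1}^N\|u_1\mathcal E_{1,i}+u_2\mathcal E_{2,i}\|^2
$$
is nonnegative and nondecreasing. Therefore, for $j^d\le N<(j+1)^d$,
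$$
\frac{s_{j^d}}{(j+1)^d}\le\frac{s_N}{N}\le\frac{s_{(j+1)^d}}{j^d}.
$$
Both bounds tend to $u^\top\Lambda u$, because $(j+1)^d/j^d\to1$. The choices $u=(1,0)^\top$ and $u=(0,1)^\top$ give convergence of the diagonal entries of $\bar G_N$. The choice $u=(1,1)^\top$ then gives convergence of the off-diagonal entry. Thus (3) holds almost surely.

Finally, $(x,y,z)\mapsto z/\sqrt{xy}$ is continuous where $x,y>0$. So (4) follows from (3), both in probability and almost surely. $\square$

**Proof of Proposition 3.1.** Fix $a,b$, a sign and $\varepsilon>0$. Put
$$
Z_i=\pm\big(f_{ab}(i)-\Lambda_{ab}\big)-\varepsilon,\qquad S_N=Z_1+\dots+Z_N,\qquad A=\Big\{\sup_N S_N=\infty\Big\}.
$$
By (1), $\{Z_i\}$ is strictly stationary. Shifting this sequence does not change $A$, so $W_i=Z_i1_A$ is strictly stationary too.

Let $M_N=\max_{1\le j\le N}(W_1+\dots+W_j)$, and define $M_N'$ in the same way from $W_2,W_3,\dots$. With $x^-=\max(-x,0)$,
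$$
M_N\le M_{N+1}=W_1+\max(M_N',0)=W_1+M_N'+(M_N')^- .
$$
Since $M_N$ and $M_N'$ are integrable and have the same law, $\mathrm E(W_1)\ge-\mathrm E(M_N^-)$. We have $M_N\to\infty$ on $A$ and $M_N=0$ off $A$, so $M_N^-\to0$. Also $M_N^-\le|W_1|$. Dominated convergence gives $\mathrm E(W_1)\ge0$.

On the other hand, stationarity and the mean square convergence in (3) give
$$
\mathrm E(W_1)=\mathrm E(1_AS_N/N)\longrightarrow-\varepsilon\Pr(A).
$$
Hence $\Pr(A)=0$, and so $\limsup_N\pm[\bar G_N-\Lambda]_{ab}\le\varepsilon$ almost surely. Taking both signs and $\varepsilon=1,\frac12,\frac13,\dots$ proves (3) almost surely. Then (4) follows by continuity. $\square$

**Proof of Theorem 4.1.** Center the series. The matrix $P$ is symmetric and its rows sum to one, so for $x,y\in\mathbb R^{m+1}$,
$$
x^\top Qy=\frac12\sum_{r,s}P_{rs}(x_r-x_s)(y_r-y_s).
$$
Taking $x=\boldsymbol R_{a,1}$, $y=\boldsymbol R_{b,1}$ and then expectations, we obtain
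$$
\Lambda_{ab}(m)=\frac1{2m}\sum_{r,s}P_{rs}V(|r-s|),\qquad V(\ell)=\sum_{|h|<\ell}(\ell-|h|)\gamma_{ab}(h).
$$
By dominated convergence, $V(\ell)/\ell\to\sigma_{ab}$. Hence $\max_{0\le\ell\le m}|V(\ell)-\sigma_{ab}\ell|=o(m)$. Since $\sum_{r,s}P_{rs}^2=\operatorname{tr}P\le\nu+2$, the Cauchy–Schwarz inequality gives $\sum_{r,s}|P_{rs}|\le(m+1)\sqrt{\nu+2}$. Therefore
$$
\frac{\Lambda_{ab}(m)}m=\sigma_{ab}\cdot\frac1{2m^2}\sum_{r,s}P_{rs}|r-s|+o(1). \tag{7}
$$

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials on $[0,1]$. Put $\varphi=(\varphi_0,\dots,\varphi_{\nu+1})^\top$ and $t_r=(r-1)/m$. For $m\ge\nu+1$, the least squares formula in this basis is
$$
P_{rs}=\frac1m\,\varphi(t_r)^\top H_m^{-1}\varphi(t_s),\qquad H_m=\frac1m\sum_{r=1}^{m+1}\varphi(t_r)\varphi(t_r)^\top .
$$
By convergence of Riemann sums, $H_m$ tends to the identity, and the coefficient of $\sigma_{ab}$ in (7) tends to $\sum_{j=0}^{\nu+1}w_j$, where
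$$
w_j=\frac12\int_0^1\!\!\int_0^1\varphi_j(x)\varphi_j(y)\,|x-y|\,dx\,dy .
$$
Direct integration gives $w_0=1/6$. For $j\ge1$, substitute $|x-y|=\int_0^1(1_{\{x\le t\}}-1_{\{y\le t\}})^2\,dt$ and expand the square. Since $\int_0^1\varphi_j=0$, only the cross term survives:
$$
w_j=-\int_0^1\Phi_j(t)^2\,dt,\qquad \Phi_j(t)=\int_0^t\varphi_j(x)\,dx .
$$
As $\Phi_1(t)=\sqrt3\,(t^2-t)$, we get $w_1=-1/10$ and $w_0+w_1=1/15$. This settles the case $\nu=0$.

For general $\nu$, write $\varphi_j(x)=\sqrt{2j+1}\,L_j(2x-1)$, where $L_j$ is the $j$th Legendre polynomial. The standard identities $(2j+1)L_j=L_{j+1}'-L_{j-1}'$ and $L_j(-1)=(-1)^j$ give, for $j\ge1$,
$$
\Phi_j=\frac1{2\sqrt{2j+1}}\left(\frac{\varphi_{j+1}}{\sqrt{2j+3}}-\frac{\varphi_{j-1}}{\sqrt{2j-1}}\right),
\qquad\text{so}\qquad
w_j=-\frac18\left(\frac1{2j-1}-\frac1{2j+3}\right).
$$
The sum telescopes:
$$
\sum_{j=0}^{\nu+1}w_j=\frac18\left(\frac1{2\nu+3}+\frac1{2\nu+5}\right)=c_\nu .\qquad\square
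$$
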